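# The Optimal Key-Recovery Bound for Data Sharing With Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Du and Yuan encrypt a data set by applying a secret orthogonal matrix to the features of a flow model. They prove that an unbounded adversary recovers the matrix with tolerance $\theta$ with probability at most $\theta+\Delta$, where $\Delta$ is the total variation distance between the feature sample and a Gaussian sample. We find the best possible bound in the same two parameters as the dimension grows. It is an explicit function $\Psi(\theta,\Delta)$, built from a Poisson variable and a Gaussian shift with coefficient $8/(3\pi)$. For $0<\Delta<1$ it is strictly below $\theta+\Delta$, and it tends to zero with $\theta$. We also prove a nearly tight tail bound in every dimension, and determine the sharp number of records that one key can protect.

## 1 Introduction

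A data provider may want another party to train on its records without seeing them. Wu, Du and Yuan [1] proposed the following method. A flow model maps each record to a nearly Gaussian feature in $\mathbb R^m$, a secret orthogonal matrix $A$ rotates the features, and the inverse flow maps them back. If the features are exactly Gaussian, the output is independent of $A$.

The security question is what happens when they are not. The main theorem of [1] bounds the probability of landing in a Frobenius ball of normalized volume $\theta$ around $A$ by $\theta+\Delta$. This bound never falls below $\Delta$, however accurate a recovery we demand. Its corollary, $\theta+n\varepsilon$ for $n$ records with single-record distance $\varepsilon$, says nothing once $n\ge1/\varepsilon$.

We keep the adversary, the notion of recovery and the hypotheses of [1], and prove three results.

- **The optimal bound.** As $m\to\infty$, the worst-case success probability converges to an explicit function $\Psi(\theta,\Delta)$ (Theorem 1). For example, $\Psi(10^{-6},1/2)<0.02$, while the earlier bound exceeds $1/2$.
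- **A bound in every dimension.** The probability of reaching inner product $t$ with the key is at most $(28\ell/t)^t$, where $\ell=\max\{1,\log\frac1{1-\Delta}\}$. Only the constant 28 can be improved in the range of Theorem 2's converse.
- **The optimal single-record bound.** The high-dimensional replacement for $\theta+n\varepsilon$ is exactly $\mathbb E\,\Phi(\Phi^{-1}(\theta)+\mathrm{Bin}(n,\varepsilon))$ (Theorem 3). Correlation $\rho$ with the key first becomes possible at $n\sim\rho m/\varepsilon$ (Corollary 1).

Section 4 states and proves the theorems, and Section 5 gives applications.

## 2 Related Work

The closest result is the theorem of [1]. Its reduction to hypothesis testing belongs to a family of Bayes risk bounds that combine a small-ball probability with a divergence [2, 3, 4]. A recent form that implies the $f$-divergence, Sibson and maximal leakage versions is Esposito's Neyman–Pearson metaconverse [5, Theorem 3.1]. These bounds can improve on [1] under stronger hypotheses on the features. Under a total variation hypothesis they cannot go below $\Delta$, as we show in Section 5.3. Our proofs use the shape of the Frobenius ball as well as its volume.

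Secret rotations were studied earlier in data mining. Liu, Giannella and Kargupta [6] gave attacks from known input–output pairs and from known samples. Giannella, Liu and Kargupta [7] link inputs to outputs through norms and distances, an idea that our extremal examples also use. Segalini et al. [8] bound the error of reconstructing data after Gaussian reshaping and a secret rotation, assuming exactly Gaussian encodings.

Several tools are borrowed. Splitting a product likelihood ratio into Gaussian, Poisson and singular parts comes from Le Cam's theory of experiments [9]. Deducing mixing from the absence of small representations is the quasirandomness argument of Gowers [10]. Our characteristic function recursion follows the usual proof of the martingale central limit theorem [11]. Polar factors and the constant $8/(3\pi)$ appear together in the rounding algorithm of Bandeira, Kennedy and Singer [12].

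## 3 Preliminaries

Write $\gamma=\mathcal N(0,I_m)$, and let $\Phi$ be the standard normal distribution function. Norms of functions on $\mathbb R^m$ are taken under $\gamma$. For matrices, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $\|M\|_*$ is the nuclear norm. A *polar factor* of $M$ is an orthogonal $U$ with $M=U(M^\top M)^{1/2}$. It maximizes $\langle U,M\rangle$ over orthogonal matrices, and the maximum is $\|M\|_*$.

### 3.1 Total variation distance

Let $\delta(P,Q)=\sup_E|P(E)-Q(E)|$. For a law $G$ on $\mathbb R^m$, let $g$ be the density of its absolutely continuous part with respect to $\gamma$. Set $g=\infty$ on a $\gamma$-null set carrying the singular part. The squared Hellinger distance is
$$H=\int(\sqrt g-1)^2\,d\gamma+G(g=\infty).$$
The standard inequality $1-\delta(\gamma^n,G^n)\le(1-H/2)^n$ shows that
$$\delta(\gamma^n,G^n)\le\Delta<1\quad\Longrightarrow\quad nH\le2\ell,\qquad \ell:=\max\Big\{1,\log\frac1{1-\Delta}\Big\}.\tag{1}$$

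### 3.2 Flow model and encryption algorithm

As in the analysis of [1], the flow $f$ is a fixed public bijection, and the features $x_j=f(s_j)$ of the $n$ records are independent with a known law $G$. The key $A$ is Haar distributed on $O(m)$ and independent of the features. The ciphertexts $f^{-1}(Ax_j)$ carry the same information as $y_j=Ax_j$.

In the notation of [1], $\mathcal H_0=\gamma$, and $\mathcal H_1$ is the law of $Ax_1$ for the given key. By rotation invariance, $\delta(\mathcal H_0^n,\mathcal H_1^n)=\delta(\gamma^n,G^n)$.

### 3.3 Adversary and orthogonal matrix

A *strong adversary* is any randomized measurable map from $(y_1,\dots,y_n)$ to $\tilde A\in O(m)$. Its *score* is
$$S=\langle\tilde A,A\rangle=m-\tfrac12\|\tilde A-A\|_F^2.$$
Let $T_N$ be the trace of a Haar matrix in $O(N)$, with $T_0=0$. The definition of recovery in [1] can be restated as follows.

**Definition 1.** A recovery is *successful with tolerance $\theta$* if $S\ge t_m(\theta):=\max\{t:\mathbb P[T_m\ge t]\ge\theta\}$. We write $p(G,n,\theta)$ for the supremum of the success probability over strong adversaries.

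We use four standard facts.

**(F1)** $\mathbb Ee^{sT_N}\le e^{s^2/2}$ for all real $s$, and $T_N\Rightarrow\mathcal N(0,1)$ [13, Chapter 3]. Hence $t_m(\theta)\to-z_\theta$, where $z_\theta:=\Phi^{-1}(\theta)$.

**(F2)** If $\Gamma$ is an $N\times N$ standard Gaussian matrix, then $\kappa_N:=N^{-3/2}\mathbb E\|\Gamma\|_*\to\kappa:=8/(3\pi)$. This follows from the quarter-circle law; see [12].

**(F3)** If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb E\langle a,u\rangle^2=|a|^2/d$, $\mathbb E\langle a,u\rangle^4\le3|a|^4/d^2$, and $\mathbb Ee^{\langle a,u\rangle}\le e^{|a|^2/(2d)}$.

**(F4)** Let $O(N)$, $N\ge7$, act continuously by linear isometries on a Hilbert space. If $h$ is orthogonal to all $SO(N)$-invariant vectors, then $\mathbb E_R\langle h,R\cdot h\rangle^2\le\|h\|^4/N$.

For (F4), recall that every nontrivial irreducible complex representation of $SO(N)$ has dimension at least $N$. Decompose into irreducibles. Schur orthogonality, the triangle inequality and Cauchy–Schwarz then bound the $L^2(SO(N))$ norm of $\langle h,R\cdot h'\rangle$ by $\|h\|\|h'\|/\sqrt N$. Apply this to both cosets of $SO(N)$.

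We next describe what remains of the problem once some plaintexts are known. Let $V\subset\mathbb R^m$ have dimension $k$, and put $N=m-k$. We let $O(N)=O(V^\perp)$ act on $\mathbb R^m$ by fixing $V$ pointwise.

**Definition 2.** In the *residual problem* for $V$, the key $R$ is Haar on $O(N)$. The adversary sees $y_j=Rx_j$ and outputs $\tilde R\in O(N)$. Its score $\langle\tilde R,R\rangle$ is computed on $V^\perp$. The original problem is the case $V=0$.

**Lemma 1.** Let $M\in O(m)$, let $M_2$ be its compression to $V^\perp$, and let $\tilde R$ be a polar factor of $M_2$. Then $\|\tilde R-M_2\|_F^2\le k$, and for every $R\in O(N)$,
$$\langle M,I_V\oplus R\rangle\le k+\langle\tilde R,R\rangle.$$

*Proof.* Write $M=\begin{pmatrix}M_1&*\\ C&M_2\end{pmatrix}$. Orthogonality gives $I-M_1^\top M_1=C^\top C$ and $I-M_2M_2^\top=CC^\top$. So $M_1$ and $M_2$ have the same singular values below $1$, with multiplicity, and there are at most $k$ of them. This proves the first claim and shows that $\|\tilde R-M_2\|_*=k-\|M_1\|_*$. Therefore
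$$\operatorname{tr}M_1+\langle M_2,R\rangle\le\|M_1\|_*+\|\tilde R-M_2\|_*+\langle\tilde R,R\rangle=k+\langle\tilde R,R\rangle.\qquad\square$$

Suppose we reveal the pairs $(x_j,Ax_j)$ for $j$ in a fixed set $J$, and let $V$ be the span of these $x_j$. From the revealed data choose $A_0\in O(m)$ agreeing with $A$ on $V$. Then $A=A_0(I_V\oplus R)$, where $R$ is conditionally Haar and independent of the other features, and $A_0^\top y_j=Rx_j$. Lemma 1 with $M=A_0^\top\tilde A$ gives
$$S\le\dim V+S',\tag{2}$$
where $S'$ is the score of an adversary in the residual problem. Conversely, an adversary who knows the pairs achieves $S=\dim V+S'$ by outputting $A_0(I_V\oplus\tilde R)$. If the other features have law $\gamma$, then $S'$ has the law of $T_N$.

The following law reveals its own plaintexts.

**Definition 3.** Let $\tau$ have an atomless law on a compact Lebesgue-null subset of $[1,2]$. Let $G_\star$ be the law of $(\tau,\tau^2,\dots,\tau^m)$.

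The norm of this vector determines $\tau$ and lies in a fixed null set. So, in a mixture with an absolutely continuous law, the adversary almost surely recognizes each sample from $G_\star$ and recovers $x_j$ from $|y_j|$. Any $k\le m$ such samples are almost surely linearly independent, by the Vandermonde determinant.

## 4 Main Theorem

We first state the results. Section 4.1 solves the simple case of square-integrable densities, and Section 4.2 reduces the general case to it.

For $\sigma,\lambda\ge0$, define
$$F_\theta(\sigma,\lambda)=\mathbb E\,\Phi\Big(z_\theta+\frac{8}{3\pi}\sigma+\mathrm{Poisson}(\lambda)\Big),\qquad D(\sigma,\lambda)=\sup_{z\in\mathbb R}\big[\Phi(z)-e^{-\lambda}\Phi(z-\sigma)\big].$$
For $\sigma>0$ the supremum is attained at $z=\lambda/\sigma+\sigma/2$, and $D(0,\lambda)=1-e^{-\lambda}$. Put
$$\Psi(\theta,\Delta)=\max\{F_\theta(\sigma,\lambda):D(\sigma,\lambda)\le\Delta\}.$$
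Both $F_\theta$ and $D$ are continuous. For $\Delta<1$ the maximum exists, since the constraint forces
$$\lambda\le\log\frac1{1-\Delta},\qquad\sigma\le2\Phi^{-1}\Big(\frac{1+\Delta}2\Big).\tag{3}$$

**Theorem 1 (Main Theorem).** For all $\theta,\Delta\in(0,1)$,
$$\lim_{m\to\infty}\ \sup\big\{p(G,n,\theta):n\ge1,\ \delta(\gamma^n,G^n)\le\Delta\big\}=\Psi(\theta,\Delta),$$
where $G$ ranges over all laws on $\mathbb R^m$. Moreover, $\Psi(\theta,\Delta)<\min\{1,\theta+\Delta\}$, and $\Psi(\theta,\Delta)\to0$ as $\theta\to0$.

The two parameters describe two kinds of error in the flow.

The $\lambda$ term counts rare features that would be very unlikely under a Gaussian. Each can expose one direction of the key, which adds $1$ to the score. The bound of [1] charges such an event as a complete recovery.

The $\sigma$ term measures small errors spread over many records. They shift a likelihood ratio test by $\sigma$ standard deviations. They shift the score by at most $8\sigma/(3\pi)$, because the adversary has to round a noisy matrix to an orthogonal one. Density errors of intermediate size contribute nothing in the limit.

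Substituting both bounds of (3) into $F_\theta$ gives the numerical example in the introduction. Theorem 1 is uniform in $n$ and $G$, but we give no rate in $m$. The next bound has no error term.

**Theorem 2.** If $\delta(\gamma^n,G^n)\le\Delta<1$, then in every dimension, for every strong adversary and every $t>0$,
$$\mathbb P[S\ge t]\le\Big(\frac{28\,\ell}{t}\Big)^t.$$
Conversely, if $\Delta\ge1-1/e$ and $t$ is an integer with $\ell\le t\le m$, the supremum of $\mathbb P[S\ge t]$ over such $n$, $G$ and adversaries is at least $\frac12\big(\frac{\ell}{et}\big)^t$.

For $32\times32$ color images, $m=3072$. With $\Delta=0.99$, the probability of reaching $S\ge m/10$ is then below $2^{-380}$. The bound of [1] for the same event exceeds $0.99$.

Finally, we give the optimal form of the corollary $\theta+n\varepsilon$.

**Theorem 3.** Fix $\theta\in(0,1)$. As $m\to\infty$, uniformly in $n\ge1$ and $\varepsilon\in[0,1]$,
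$$\sup\{p(G,n,\theta):\delta(\gamma,G)\le\varepsilon\}=\mathbb E\,\Phi\big(z_\theta+\mathrm{Bin}(n,\varepsilon)\big)+o(1).$$

### 4.1 Proof of the simple case

We work in a residual problem. Let $u(y)$ be the unit direction of the $V^\perp$ component of $y$, and let $\Pi h(y)=\mathbb E_Rh(R^\top y)$. For $h\in L^2(\gamma)$ define
$$W_h(y)=\mathbb E_R[h(R^\top y)R],\qquad M_h=\sum_{j=1}^nW_h(y_j),\qquad\beta(h)=\mathbb E_{\gamma^n}\|M_h\|_*.$$
Since $\mathbb E[R\mid R^\top u=u']=uu'^\top$, we have
$$W_h=u\,w_h^\top,\qquad w_h=\Pi(hu),\qquad|w_h|^2\le\Pi(h^2)/N.\tag{4}$$
Under $\gamma$, the direction $u$ is uniform and independent of $w_h$. The map $h\mapsto W_h$ is linear and vanishes on constants, so $\beta$ is a seminorm with $\beta(1)=0$.

The following theorem identifies the asymptotically best attack for each individual feature law.

**Theorem 4.** Fix $\Lambda$. Consider any sequence of residual problems with $N\to\infty$ and feature laws $g\gamma$ satisfying $n\|g-1\|_2^2\le\Lambda$. For any adversaries,
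$$\langle\tilde R,R\rangle-\langle\tilde R,M_g\rangle\Rightarrow\mathcal N(0,1),\qquad\|M_g\|_*-\beta(g)\to0\ \text{ in probability}.$$
Consequently the best probability of scoring at least $t$ is $\Phi(\beta(g)-t)+o(1)$, uniformly in $t,n,V,g$. The polar factor of $M_g$ attains it.

We begin by bounding the shift $\beta$.

**Lemma 2.** For $h\in L^2(\gamma)$ and $N\ge2$:

(a) $\beta(h)\le\kappa_N\sqrt{N/(N-1)}\,\sqrt n\,\|h\|_2$.

(b) $\beta(h)\le N^{-1/4}(c+\sqrt c)$, where $c=3^{1/3}\,n\int|h|^{4/3}d\gamma$.

*Proof.* Write $M_h=\sum_ju_jw_j^\top$.

(a) Condition on the $w_j$ and put $\Sigma=\sum_jw_jw_j^\top$. Multiplying the $u_j$ by independent $\chi_N$ variables turns $M_h$ into a matrix distributed as $\Gamma\Sigma^{1/2}$. Since $\mathbb E\chi_N\ge\sqrt{N-1}$, Jensen's inequality gives
$$\sqrt{N-1}\;\mathbb E\big[\|M_h\|_*\mid w\big]\le\mathbb E_\Gamma\operatorname{tr}(\Gamma\Sigma\Gamma^\top)^{1/2}.$$
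The right side is concave in $\Sigma$ and invariant under orthogonal conjugation. It is therefore at most its value at $(\operatorname{tr}\Sigma/N)I$, which is $\kappa_NN\sqrt{\operatorname{tr}\Sigma}$. By (4), $\mathbb E\operatorname{tr}\Sigma\le n\|h\|_2^2/N$.

(b) Let $r=\sqrt N|w_h|$. Hölder's inequality and (F3) give $r^{4/3}\le3^{1/3}\Pi|h|^{4/3}$, so $n\mathbb Er^{4/3}\le c$. By the triangle inequality, the summands with $r>N^{-3/4}$ contribute at most
$$N^{-1/2}\,n\mathbb E[r;r>N^{-3/4}]\le N^{-1/4}c.$$
The remaining summands are independent and centered. Using $\|\cdot\|_*\le\sqrt N\|\cdot\|_F$, they contribute at most $(n\mathbb E[r^2;r\le N^{-3/4}])^{1/2}\le N^{-1/4}\sqrt c$. $\square$

For the rest of this subsection, expectations are under a reference law $Q$. Under $Q$, the data $Y=(y_j)$ have law $\gamma^n$, the adversary computes $\tilde R$ from $Y$, and $R$ is an independent Haar matrix. The variables $x_j=R^\top y_j$ also have law $\gamma^n$. The true law $P$ satisfies
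$$\frac{dP}{dQ}=L:=\prod_jg(x_j),\qquad\mathbb EL^2\le e^\Lambda,\qquad P(E)\le e^{\Lambda/2}Q(E)^{1/2}.\tag{5}$$

The next lemma says that, when a sum of rank-one terms is tested against the adversary's output, the sum can be replaced by its average over the key.

**Lemma 3.** Fix $C_0$. Let $\Theta(x)=v(x)a(x)^\top\in\mathbb R^{N\times N}$. Assume that under $\gamma$ the vector $v$ is uniform on the unit sphere of a subspace of dimension at least $N/C_0$, that $v$ is independent of $a$, and that $n\mathbb E|a|^2\le C_0/N$. Put $\bar\Theta(y)=\mathbb E_R[R\,\Theta(R^\top y)]$ and
$$\Omega=\Big\langle\tilde R,\ \sum_j\big(R\,\Theta(x_j)-\bar\Theta(y_j)\big)\Big\rangle.$$
If $q$ is a probability density with $n\|q-1\|_2^2\le C_0$, then $\mathbb E\big[|\Omega|\prod_jq(x_j)\big]\to0$ as $N\to\infty$.

*Proof.* Split $\Theta=\Theta'+\Theta''$, where $\Theta'=\Theta\,\mathbf 1\{|a|\le N^{-3/4}\}$, and split $\Omega=\Omega'+\Omega''$ accordingly.

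Since $\bar\Theta''(y_j)=R\,\bar\Theta''(x_j)$, we have $|\Omega''|\le\sum_j\eta(x_j)$ with $\eta=\|\Theta''\|_*+\|\bar\Theta''\|_*$. Jensen's inequality gives $n\mathbb E\eta\le2C_0N^{-1/4}$ and $n\mathbb E\eta^2\le4C_0/N$. Hence
$$\mathbb E\Big[|\Omega''|\prod_jq(x_j)\Big]\le n\mathbb E[q\eta]\le n\mathbb E\eta+(C_0\,n\mathbb E\eta^2)^{1/2}\to0.$$
The product $\prod_jq(x_j)$ is bounded in $L^2$, so it remains to show that $\mathbb E\Omega'^2\to0$.

Let $\Xi=\Theta'-\bar\Theta'$, and let $O(N)$ act on matrix-valued functions by $(R\cdot\Xi)(y)=R\,\Xi(R^\top y)$. The bar operation is the orthogonal projection onto the $O(N)$-invariant functions. These coincide with the $SO(N)$-invariant ones. Indeed, each column of an $SO(N)$-invariant function is fixed by the stabilizer of $y$, so it is $u(y)$ times a scalar that is constant on orbits. Thus (F4) applies to $\Xi$.

We also have $\mathbb E\Xi=0$ and, for every fixed matrix $C$,
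$$\|\Xi\|_F\le2N^{-3/4},\qquad\mathbb E\|\Xi\|_F^2\le\mathbb E|a|^2,\qquad\mathbb E\langle C,\Xi\rangle^2\le\frac{4C_0}N\|C\|_F^2\,\mathbb E|a|^2.\tag{6}$$
The last bound holds for $\Theta'$ without the factor $4$ by (F3), and then for $\bar\Theta'$ by Jensen's inequality.

Put $Z_R=\sum_j(R\cdot\Xi)(y_j)$, so that $\Omega'=\langle\tilde R,Z_R\rangle$. Fix $Y$ and $\tilde R$. We bound the operator norm of $\mathbb E_R[Z_R\otimes Z_R]$ by its Hilbert–Schmidt norm and use $\|\tilde R\|_F^2=N$. With $R'$ an independent copy of $R$, this gives
$$\mathbb E_R\Omega'^2\le N\big(\mathbb E_{R,R'}\langle Z_R,Z_{R'}\rangle^2\big)^{1/2}.\tag{7}$$
The right side no longer involves the adversary.

Now fix $R,R'$, and write $\alpha_j=(R\cdot\Xi)(y_j)$ and $\alpha_j'=(R'\cdot\Xi)(y_j)$. These pairs are independent and centered, so
$$\mathbb E_Y\langle Z_R,Z_{R'}\rangle^2\le n\,\mathbb E\langle\alpha_1,\alpha_1'\rangle^2+n^2\big(\mathbb E\langle\alpha_1,\alpha_1'\rangle\big)^2+2n^2\,\mathbb E\langle\alpha_1,\alpha_2'\rangle^2.$$
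By (6), the first term is $O(N^{-5/2})$ and the third is $O(N^{-3})$. By (F4), the second has average $O(N^{-3})$ over $R,R'$. So (7) yields $\mathbb E\Omega'^2=O(N^{-1/4})$. $\square$

*Proof of Theorem 4.* We expose the key in blocks of columns. Each block will add a nearly Gaussian increment to the score, with a drift determined by $M_g$.

Fix an integer $B\ge3$ and a frequency $\omega\in\mathbb R$. Constants $C$ depend only on $\Lambda$ and $\omega$, and $o(1)$ refers to $N\to\infty$ with $B$ fixed.

Split an orthonormal basis of $V^\perp$ into $B$ blocks whose sizes differ by at most one. Let $P_1,\dots,P_B$ be the projections onto the blocks, and let $P_{\ge s}=P_s+\dots+P_B$. Let $\mathsf O_s\cong O(N_s)$ be the subgroup fixing the first $s$ blocks pointwise. For $s<B$ and large $N$, we have $N_s\ge N/(2B)$.

Let $\Pi_s$ denote averaging over $\mathsf O_s$, and set $g_s=\Pi_sg$ and $d_s=g_s-g_{s-1}$. These are nested orthogonal projections, so
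$$n\|g_s-1\|_2^2\le\Lambda,\qquad\sum_sn\|d_s\|_2^2\le\Lambda.$$
Let $\mathcal F_s$ be generated by $Y,\tilde R,RP_1,\dots,RP_s$. Conditional expectation given $\mathcal F_s$ amounts to replacing $R$ by $RU$, and hence $x_j$ by $U^\top x_j$, and averaging over Haar $U\in\mathsf O_s$. Define
$$L_s=\mathbb E[L\mid\mathcal F_s],\qquad\tilde L_s=\prod_jg_s(x_j),\qquad X_s=\langle\tilde R,RP_s\rangle,\qquad\mu_s=\langle\tilde R,M_gP_s\rangle.$$
We have $\mu_s^2\le\operatorname{rank}(P_s)\|M_gP_s\|_F^2$, and (4) gives $\mathbb E\|M_g\|_F^2\le\Lambda/N$. Therefore
$$\mathbb E\sum_s\mu_s^2\le2\Lambda/B.\tag{8}$$

**Step 1: $\|L_s-\tilde L_s\|_2=o(1)$.** For $s=B$ the two are equal. For $s<B$, the variable $\tilde L_s$ is $\mathcal F_s$-measurable, and $\mathbb EL_s\tilde L_s=\mathbb E\tilde L_s^2=\|g_s\|_2^{2n}$. With $h=g-g_s$ we also have
$$\mathbb EL_s^2=\mathbb E_U\langle g,g\circ U\rangle^n=\mathbb E_U\big(\|g_s\|_2^2+\langle h,h\circ U\rangle\big)^n.$$
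Both $|\langle g,g\circ U\rangle|$ and $\|g_s\|_2^2$ are at most $1+\Lambda/n$. The mean value theorem and (F4) give
$$\|L_s-\tilde L_s\|_2^2\le ne^\Lambda\,\mathbb E_U|\langle h,h\circ U\rangle|\le\Lambda e^\Lambda/\sqrt{N_s}.$$

**Step 2: moments of a block.** We claim that
$$\mathbb E[X_s\mid\mathcal F_{s-1}]=0,\qquad\big\|\mathbb E[X_s^2\mid\mathcal F_{s-1}]-1/B\big\|_2=o(1),\qquad\|X_s\|_6\le CB^{-1/2}.\tag{9}$$
The first identity follows from $\mathbb E_U[UP_s]=0$ for $U\in\mathsf O_{s-1}$.

The conditional variance equals $\|P_s\tilde R^\top RP_{\ge s}\|_F^2/N_{s-1}$. The matrix $\tilde R^\top R$ is Haar, so each of the $\operatorname{rank}(P_s)$ relevant rows contributes $N_{s-1}/N+o(1)$ to the numerator, in $L^2$. This proves the second claim.

For the third, expose the columns of $\tilde R^\top R$ in block $s$ one at a time. Each is conditionally uniform on the sphere of a subspace of dimension at least $N/2$. By (F3), $\mathbb Ee^{aX_s}\le e^{2a^2/B}$ for all real $a$.

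**Step 3: the drift.** We claim that
$$\big\|\mathbb E[L_sX_s\mid\mathcal F_{s-1}]-\mu_sL_{s-1}\big\|_1\le CB^{-1/2}\,n\|d_s\|_2^2+o(1).\tag{10}$$
By Step 1, (8) and (9), we may replace $L_s,L_{s-1}$ by $\tilde L_s,\tilde L_{s-1}$. Expand
$$\tilde L_s=\tilde L_{s-1}+\sum_jd_s(x_j)\prod_{i\ne j}g_{s-1}(x_i)+\mathrm{Rem}.$$
Since $d_s\perp g_{s-1}$, the terms of the full product expansion are orthogonal, and
$$\|\mathrm{Rem}\|_2^2=\sum_{r\ge2}\binom nr\|d_s\|_2^{2r}\|g_{s-1}\|_2^{2(n-r)}\le e^\Lambda\big(n\|d_s\|_2^2\big)^2.$$
By (9), the remainder accounts for the first term on the right of (10), and $\tilde L_{s-1}$ contributes zero.

For the middle sum, we have
$$\mathbb E[d_s(x_j)X_s\mid\mathcal F_{s-1}]=\langle\tilde R,R\,\Theta(x_j)\rangle,\qquad\Theta(x)=\mathbb E_{U\in\mathsf O_{s-1}}[g(U^\top x)\,UP_s].$$
Here $d_s$ could be replaced by $g$ because $UP_s$ has mean zero and is unchanged when $U$ is multiplied on the right by an element of $\mathsf O_s$.

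As in (4), $\Theta=va^\top$, where $v$ is the direction of $P_{\ge s}x$ and $a=P_s\Pi_{s-1}(gv)$. These are independent, and $n\mathbb E|a|^2\le\Lambda/N_{s-1}$. By Haar invariance, $\bar\Theta=W_gP_s$.

Replacing each $\prod_{i\ne j}g_{s-1}(x_i)$ by $\tilde L_{s-1}$ has total $L^1$ cost at most
$$n\mathbb E\big[|a|\,|g_{s-1}-1|\big]\le\Lambda/\sqrt{N_{s-1}}.$$
What remains is $\tilde L_{s-1}\langle\tilde R,\sum_jR\,\Theta(x_j)\rangle$. By Lemma 3 with $q=g_{s-1}$, this is $\tilde L_{s-1}\mu_s+o(1)$ in $L^1$. This proves (10).

**Step 4: the characteristic function.** Put
$$\varphi_s=\mathbb E\big[Le^{i\omega(X_1+\dots+X_s)}\mid\mathcal F_0\big],\qquad\zeta_s=i\omega\mu_s-\frac{\omega^2}{2B}.$$
In $\varphi_s$, replace $L$ by $L_s$ and expand $e^{i\omega X_s}$ to second order. Use (10) for the linear term. For the quadratic term, write $L_s=L_{s-1}+(L_s-L_{s-1})$ and use (9). Bound the cubic remainder by $C\|L_s\|_2\|X_s\|_6^3$. Since $\mu_s$ is $\mathcal F_0$-measurable, we obtain $\varphi_s=(1+\zeta_s)\varphi_{s-1}+e_s$, where
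$$\mathbb E|e_s|\le C\big(B^{-1/2}n\|d_s\|_2^2+B^{-1}\|L_s-L_{s-1}\|_2+B^{-3/2}\big)+o(1).$$
Martingale increments are orthogonal, so $\sum_s\|L_s-L_{s-1}\|_2\le\sqrt B\,e^{\Lambda/2}$. Hence $\sum_s\mathbb E|e_s|\le CB^{-1/2}+o(1)$.

Let $\mu=\sum_s\mu_s=\langle\tilde R,M_g\rangle$. We have $|\varphi_s|\le L_0=\varphi_0$, $|e^{\zeta_s}|\le1$ and $|e^{\zeta_s}-1-\zeta_s|\le|\zeta_s|^2$. Iterating the recursion, and also using the trivial bound $2L_0$, gives
$$\big|\varphi_B-L_0e^{i\omega\mu-\omega^2/2}\big|\le\sum_s|e_s|+L_0\min\Big\{2,\sum_s|\zeta_s|^2\Big\}.$$
By (8), $\mathbb E\sum_s|\zeta_s|^2\le C/B$. Using $\min\{2,x\}\le\sqrt{2x}$ and Cauchy–Schwarz, the right side has expectation at most $CB^{-1/2}+o(1)$. Multiplying by $e^{-i\omega\mu}$ and taking expectations yields
$$\big|\mathbb E_Pe^{i\omega(\langle\tilde R,R\rangle-\mu)}-e^{-\omega^2/2}\big|\le CB^{-1/2}+o(1).$$
Let $N\to\infty$ and then $B\to\infty$. This proves the Gaussian limit.

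The Efron–Stein inequality gives $\operatorname{Var}_Q\|M_g\|_*\le2n\mathbb E|w_g|^2\le2\Lambda/N$, and (5) transfers this concentration to $P$. The formula for the best probability follows from $\mu\le\|M_g\|_*$, with equality for the polar factor. It is uniform because the sequence of problems was arbitrary and $\Phi$ is continuous. $\square$

### 4.2 Proof of the general case

We will reveal the features at which the density is very large and apply Theorem 4 to the rest. The following lemma carries out this reduction.

**Lemma 4.** Along a sequence with $m\to\infty$, let $G=(1-\varepsilon)G_0+\varepsilon G_1$, where $G_1$ is any law and $G_0$ is a law with density $1+\psi+h$. Suppose that $n\|\psi\|_2^2\to\sigma^2<\infty$, and that $n\varepsilon$, $\|h\|_\infty$ and $n\|h\|_1$ are bounded. Then
$$p(G,n,\theta)\le\mathbb E\,\Phi\big(z_\theta+\kappa\sigma+\mathrm{Bin}(n,\varepsilon)\big)+o(1).$$

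*Proof.* Reveal which features come from $G_1$, together with their values. Their number $K\sim\mathrm{Bin}(n,\varepsilon)$ is tight, so it suffices to treat each fixed value $K=k$.

By (2), $S\le k+S'$, where $S'$ is a score in a residual problem with $N\ge m-k$ and at most $n$ samples from $G_0$. The hypotheses bound $n\|\psi+h\|_2^2$ and $n\int|h|^{4/3}d\gamma$. Lemma 2(a) for $\psi$ and Lemma 2(b) for $h$ give $\beta(1+\psi+h)\le\kappa\sigma+o(1)$, uniformly in the revealed subspace. By Theorem 4 and (F1), the conditional success probability is at most $\Phi(z_\theta+\kappa\sigma+k)+o(1)$. $\square$

*Proof of Theorem 1.*

**Upper bound.** Take any sequence $(m,n,G)$ with $m\to\infty$ and $\delta(\gamma^n,G^n)\le\Delta$, along which $p(G,n,\theta)$ converges to some $p$. We find $(\sigma,\lambda)$ with $p\le F_\theta(\sigma,\lambda)$ and $D(\sigma,\lambda)\le\Delta$.

Fix an integer $b_0\ge4$ with $\Delta<1-1/b_0$. For each integer $b\ge b_0$, put
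$$E_b=\{g>b\},\qquad\varepsilon=G(E_b),\qquad g_0=\frac{g\mathbf 1_{E_b^c}}{1-\varepsilon},\qquad\psi=(g-1)\mathbf 1\{|g-1|\le1/b\}.$$
Since $\gamma(E_b)\le\varepsilon/b$, we have $\varepsilon\le\Delta/(1-1/b_0)<1$. For $g\ge4$ we have $g\le4(\sqrt g-1)^2$, and for $g\le4$ we have $(g-1)^2\le9(\sqrt g-1)^2$. So (1) gives
$$n\varepsilon\le8\ell,\qquad n\|\psi\|_2^2\le18\ell,\qquad n\gamma(|g-1|>1/b)\le18b^2\ell.$$
Consequently the function
$$h:=g_0-1-\psi=\varepsilon g_0+(g\mathbf 1_{E_b^c}-1)\mathbf 1\{|g-1|>1/b\}$$
has $\|h\|_\infty$ and $n\|h\|_1$ bounded for fixed $b$.

Pass to a diagonal subsequence on which, for every $b$,
$$n\|\psi\|_2^2\to\sigma_b^2,\qquad-n\log(1-\varepsilon)\to\lambda_b.$$
These limits are bounded uniformly in $b$. Restrict $b$ to a sequence along which $(\sigma_b,\lambda_b)\to(\sigma,\lambda)$.

The law $\mathrm{Bin}(n,\varepsilon)$ is stochastically dominated by $\mathrm{Poisson}(-n\log(1-\varepsilon))$. Lemma 4 with $G_0=g_0\gamma$ therefore gives $p\le F_\theta(\sigma_b,\lambda_b)$ for every $b$. Hence $p\le F_\theta(\sigma,\lambda)$.

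It remains to check the constraint. Let $\mathcal A$ be the event that no sample lies in $E_b$. Then $\gamma^n(\mathcal A)\ge1-8\ell/b$ and $G^n(\mathcal A)=(1-\varepsilon)^n$. Thus $1-e^{-\lambda}\le\Delta$, which settles the case $\sigma=0$.

Suppose $\sigma>0$. Since $\|\psi\|_\infty\le1/b$, we have $\liminf n\ge b^2\sigma_b^2$ for every $b$, so $n\to\infty$. For fixed $b$, both $\varepsilon$ and $\int\psi\,d\gamma=-\int h\,d\gamma$ are $O(1/n)$. Also $g_0=(1+\psi)/(1-\varepsilon)$ wherever $\psi\ne0$. It follows that the statistic $T=\sum_j(\psi(x_j)-\int\psi\,d\gamma)$ has

- mean $0$ and variance $\sigma_b^2+o(1)$ under $\gamma^n$;
- mean $\sigma_b^2+o(1)$ and variance $\sigma_b^2(1+O(1/b))+o(1)$ under $G_0^n$.

Its centered summands are bounded by $2/b$, and $G^n$ conditioned on $\mathcal A$ is $G_0^n$. Test with the event $\mathcal A\cap\{T\le z\sigma_b\}$ and apply the Berry–Esseen theorem under both laws. For large $b$, letting $m\to\infty$ gives
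$$\Delta\ge\Phi(z)-e^{-\lambda_b}\Phi(z-\sigma_b)-O(1/b),$$
with a constant depending only on $\Delta$ and $\sigma$. Letting $b\to\infty$ and maximizing over $z$ gives $D(\sigma,\lambda)\le\Delta$.

**Lower bound.** Scaling a nonzero pair $(\sigma,\lambda)$ by a factor in $(0,1)$ strictly decreases $D$. By continuity of $F_\theta$, it suffices to attain $F_\theta(\sigma,\lambda)$ for pairs with $D(\sigma,\lambda)<\Delta$.

Choose $\iota:(0,\infty)\to\{1,\dots,m\}$ so that $\iota(|x|)$ is uniform under $\gamma$. With $e_1,\dots,e_m$ the standard basis and $n>\sigma^2m$, put
$$g(x)=1+\sigma\sqrt{\frac mn}\,\frac{\langle x,e_{\iota(|x|)}\rangle}{|x|},\qquad G=e^{-\lambda/n}g\gamma+(1-e^{-\lambda/n})G_\star.$$
Then $n\|g-1\|_2^2=\sigma^2$. For $V=0$, formula (4) gives $W_g=\sigma(nm)^{-1/2}\,u\,e_\iota^\top$.

First fix $m$ and let $n\to\infty$. The entries of $ue_\iota^\top$ are centered and uncorrelated, with variance $m^{-2}$. Under $\gamma^n$, the central limit theorem gives $M_g\Rightarrow\sigma m^{-3/2}\Gamma$. Second moments are bounded, so $\beta(g)\to\sigma\kappa_m$. Likewise $\sum_j\log g(x_j)\Rightarrow\sigma Z-\sigma^2/2$ with $Z$ standard normal, so
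$$\delta(\gamma^n,G^n)=\mathbb E_{\gamma^n}\Big(1-e^{-\lambda}\prod_jg(x_j)\Big)_+\to\mathbb E\big(1-e^{\sigma Z-\sigma^2/2-\lambda}\big)_+=D(\sigma,\lambda).$$
We can therefore choose $n=n(m)\to\infty$ with $\delta(\gamma^n,G^n)\le\Delta$ and $\beta(g)\to\kappa\sigma$. The number of samples from $G_\star$ converges in law to $\mathrm{Poisson}(\lambda)$.

Condition on there being $k$ such samples, and on their indices and features. Let $V$ be their span, with projection $P_V$. The adversary first computes $M_g$ for the full group $O(m)$ from the other $n-k$ samples, and takes its polar factor $\tilde A_1$. Omitting $k$ samples changes $\beta(g)$ by at most $k\sigma/\sqrt{nm}$. So Theorem 4 gives $\langle\tilde A_1,A\rangle\Rightarrow Z+\kappa\sigma$.

The adversary then uses the $k$ known pairs. It applies Lemma 1 to $M=A_0^\top\tilde A_1$ and outputs $A_0(I_V\oplus\tilde R)$. Its score is
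$$S=k+\langle\tilde A_1,A\rangle-\langle\tilde A_1P_V,A\rangle+\langle\tilde R-M_2,R\rangle.$$
If the other features had law $\gamma$, then $\tilde A_1$ would be independent of $A$, and $(\tilde R,M_2)$ would be independent of $R$. The last two terms would have second moments at most $k/m$ and $k/(m-k)$. By the change of measure in (5), they tend to zero in probability under the true law as well.

Hence $S\Rightarrow k+\kappa\sigma+Z$. Averaging over $k$ shows that the success probability tends to $F_\theta(\sigma,\lambda)$.

**Comparison with $\theta+\Delta$.** If $(\sigma,\lambda)\ne(0,0)$, then, since $\kappa<1$,
$$\begin{aligned}F_\theta(\sigma,\lambda)&<1-e^{-\lambda}+e^{-\lambda}\Phi(z_\theta+\sigma)\\&=\theta+\Phi(-z_\theta)-e^{-\lambda}\Phi(-z_\theta-\sigma)\le\theta+D(\sigma,\lambda).\end{aligned}$$
Also $F_\theta(0,0)=\theta$, and $F_\theta<1$ everywhere. The maximum defining $\Psi$ is attained, so $\Psi<\min\{1,\theta+\Delta\}$. Finally, (3) and dominated convergence give $\Psi(\theta,\Delta)\to0$ as $\theta\to0$. $\square$

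### 4.3 Proof of the bound in every dimension

*Proof of Theorem 2.* Write $G=q\gamma+\nu$, where $q=\min\{g,4\}$ and $\nu$ is a nonnegative measure of mass $\varepsilon$. We have the pointwise inequalities
$$(q-1)^2\le9(\sqrt g-1)^2,\qquad(g-4)_+\le\tfrac43(\sqrt g-1)^2.$$
They give $\varepsilon\le\frac43H$ and
$$\|q\|_2=\big(1-2\varepsilon+\|q-1\|_2^2\big)^{1/2}\le1-\varepsilon+\tfrac92H.$$

Let $s\ge0$ and expand $G^n$. In a term with $k$ factors $\nu$, reveal those $k$ features and apply (2). If the other features were Gaussian, (F1) would give $\mathbb Ee^{2sS'}\le e^{2s^2}$. By Cauchy–Schwarz, this term contributes at most $\varepsilon^ke^{sk}\|q\|_2^{n-k}e^{s^2}$ to $\mathbb Ee^{sS}$. Summing and using (1),
$$\mathbb Ee^{sS}\le e^{s^2}\big(\|q\|_2+\varepsilon e^s\big)^n\le\exp\Big(s^2+9\ell+\tfrac83\ell(e^s-1)\Big)\le\exp(s^2+9\ell e^s).$$
We may assume $t>28\ell$. Choose $e^s=t/(9\ell)$, so that $s^2\le e^s\le t/9$. Markov's inequality gives
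$$\mathbb P[S\ge t]\le\big(9e^{10/9}\ell/t\big)^t\le(28\ell/t)^t.$$

For the converse, take
$$G=(1-\varepsilon)\gamma+\varepsilon G_\star\tag{11}$$
with $(1-\varepsilon)^n=1-\Delta$. Then $\delta(\gamma^n,G^n)=\Delta$. As $n\to\infty$, the probability of exactly $t$ samples from $G_\star$ tends to $e^{-\ell}\ell^t/t!\ge(\ell/(et))^t$. On this event the adversary scores $t+T_{m-t}$, and $T_{m-t}$ is symmetric. $\square$

### 4.4 Proof of the single-record bound

If $\delta(\gamma,G)\le\varepsilon$, scaling the measure $\min\{G,\gamma\}$ to mass $1-\varepsilon$ gives a decomposition
$$G=(1-\varepsilon)G_0+\varepsilon G_1,\qquad(1-\varepsilon)G_0\le\gamma.\tag{12}$$
Below, $K\sim\mathrm{Bin}(n,\varepsilon)$ is the number of samples from the second component.

*Proof of Theorem 3.* For the lower bound, take the law (11) and use $\min\{K,k_0\}$ known pairs, where $k_0$ is fixed. By (F1), the success probability is at least
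$$\mathbb E\,\Phi(z_\theta+K)-\Phi(-z_\theta-k_0)-o(1),$$
uniformly in $n$ and $\varepsilon$. Then let $k_0\to\infty$.

For the upper bound, passing to subsequences leaves three cases.

1. If $n\varepsilon\to\infty$, the claimed expression tends to $1$.
2. If $n\varepsilon$ is bounded and $\varepsilon$ stays away from $1$, the density of $G_0$ in (12) satisfies $g_0\le1/(1-\varepsilon)$ and $\|g_0-1\|_1\le2\varepsilon$. Apply Lemma 4 with $\psi=0$.
3. If $n\varepsilon$ is bounded and $\varepsilon\to1$, then $n$ is bounded and $\mathbb P[K=n]\to1$. Revealing all the features gives $p\le\Phi(z_\theta+n)+o(1)$ by (2). $\square$

## 5 Applications

### 5.1 The number of records per key

The corollary of [1] covers fewer than $1/\varepsilon$ records. For recovery with constant correlation, the true threshold is larger by a factor proportional to the dimension.

**Corollary 1.** Fix $\rho\in(0,1)$ and $\eta>0$, and let $m\to\infty$.

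(a) If $n\varepsilon\le(\rho-\eta)m$, then $\mathbb P[S\ge\rho m]\to0$, uniformly over strong adversaries and laws with $\delta(\gamma,G)\le\varepsilon$.

(b) If $n\varepsilon\ge(\rho+\eta)m$, then $\mathbb P[S\ge\rho m]\to1$ for some such law and adversary.

*Proof.* Expand the $n$-th power of (12), and bound each factor $(1-\varepsilon)G_0$ by $\gamma$. By (2) and (F1), for $r\ge0$,
$$\mathbb P[S\ge K+r]\le\sum_k\binom nk\varepsilon^ke^{-r^2/2}\le e^{n\varepsilon-r^2/2}.$$
Taking $r=\eta m/2$ and applying Chebyshev's inequality to $K$ proves (a).

For (b), take the law (11), and let $k=\lceil(\rho+\eta')m\rceil$ with $\eta'=\frac12\min\{\eta,1-\rho\}$. With probability tending to one, the adversary has $k$ known pairs. It then scores $k+T_{m-k}$, which is at least $\rho m$ with probability tending to one. $\square$

### 5.2 Symmetric features

Suppose $G=g\gamma$ with $g(x)=g(-x)$ and $n\|g-1\|_2^2$ bounded. Then $W_g=0$, and Theorem 4 gives $p(G,n,\theta)=\theta+o(1)$. For such features no adversary beats random guessing in the limit, even when $\Delta$ is a constant close to $1$.

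### 5.3 Comparison with general Bayes risk bounds

The metaconverse of [5] bounds the success probability by
$$\inf_{Q_Y}\ \sup\big\{\mathbb E_P\phi:\ 0\le\phi\le1,\ \mathbb E_{\mathrm{Haar}\times Q_Y}\phi\le\theta\big\}.$$
Take $m\ge2$ and the law (11) with $(1-\varepsilon)^n=1-\Delta$. Consider the event that some $A^\top y_j$ lies in the support of $G_\star$. It has probability $\Delta$ under $P$. It has probability zero under $\mathrm{Haar}\times Q_Y$ for every $Q_Y$, because each sphere about the origin meets that support in at most one point.

The metaconverse, and every relaxation of it, is therefore at least $\Delta$ for every $\theta$ on this example. Theorem 2 bounds the same probability by $(28\ell/t)^t$ whenever $t=t_m(\theta)>0$.

## 6 Conclusion

We determined the best high-dimensional key-recovery bound for rotation-based flow encryption, under both the $n$-record and the single-record total variation hypotheses. We also gave a nearly tight tail bound in every dimension.

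Like the theorem of [1], these results concern recovery of the key. They do not protect individual records: in example (11), a few records are disclosed completely while most of the key stays hidden. A rate of convergence in Theorem 1, and the optimal bound for other metrics on the key, remain open.
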